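\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\calF{\mathcal{F}}
\def\calC{\mathcal{C}}
\def\calH{\mathcal{H}}
\def\calK{\mathcal{K}}
\def\thetabar{{\overline{\theta}}}
\newcommand{\cl}[1]{\langle #1\rangle}
\def\myparagraph#1{\medskip\noindent{\bf #1~~}}

\title{\Large\bf Tightening by local consistency solves generic Ising models\\ without a $K_5$ minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dual tightening methods for MAP-MRF inference, which add a cluster to an LP relaxation when a consistency test finds a conflict among the cheapest local labelings. Such a method stops once its test passes, and we ask whether the problem is then solved. We study this question for zero-field Ising models. We introduce {\em triplet consistency}, a polynomial-time strengthening of the Singleton Arc Consistency test of Lev-Ran, Arkhipov and Kolmogorov. When it fails, it yields triplets and a strictly better bound. We prove that if the graph is connected and has no $K_5$ minor, and the weights are generic, then {\em every} reparameterization that passes the test at tolerance zero attains the true minimum. The condition on the graph is necessary. Neither the stronger test nor genericity can simply be dropped. Singleton Arc Consistency can stall on a planar graph for an open set of weights, and with weights $\pm1$ every fixed level of local consistency can stall on planar graphs.
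\end{abstract}

\section{Introduction}
This paper studies the minimization problem
\begin{equation}\label{eq:f}
\min_{x\in\{-1,1\}^V} f(x),\qquad\quad f(x)=\sum_{uv\in E} w_{uv}\,\llbracket x_u\ne x_v\rrbracket .
\end{equation}
Throughout, $G=(V,E)$ is a connected simple graph with $n$ nodes and $m\ge1$ edges, and the weights $w\in\mathbb R^E$ may have either sign. This is the ground state problem for a {\em zero-field Ising model}, or equivalently weighted MAX-CUT. Any pairwise MAP-MRF problem with two labels takes this form after one extra node is added to carry the unary terms.

\myparagraph{LP relaxations and tightening}
A standard approach starts from the natural LP relaxation, improves its dual by message passing, and adds clusters of nodes as needed~\cite{SMGJW08}. Message passing does not provide a primal solution, so the clusters have to be chosen from the dual. One collects the cheapest labelings of each term into a constraint satisfaction problem (CSP) and looks for a conflict in it~\cite{Werner10}. Sontag, Choe and Li~\cite{SCL12} look for {\em frustrated cycles}. Lev-Ran, Arkhipov and Kolmogorov~\cite{LAK26} run {\em Singleton Arc Consistency} (SAC), and prove that it makes progress whenever a frustrated cycle exists. Both methods add triplets.

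These guarantees describe what happens when a conflict is found. They do not say how good the bound is when none is found, and~\cite{LAK26} names this situation as the limitation of the method. There is a natural benchmark. The relaxation of~\eqref{eq:f} with {\em all} triplets is exact for all weights if and only if $G$ has no $K_5$ minor~\cite{Seymour81,BM86}. In particular, it is exact on planar graphs. Can a method that adds triplets only in response to local conflicts match this?

Our main result is that it can, once ties are broken. We extend SAC to a test called {\em triplet consistency} (TC), which also uses the triplet factors and shares its deductions between roots. Informally, we prove the following.
\begin{enumerate}
\item If TC fails, then it produces triplets and a reparameterization with a strictly larger bound. This holds for all graphs and weights (Theorem~\ref{th:gain}).
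\item If $G$ has no $K_5$ minor, $w$ avoids finitely many hyperplanes, and TC passes at a sufficiently small tolerance, then TC produces a global minimizer (Theorem~\ref{th:main}). This fails for every graph that has a $K_5$ minor (Corollary~\ref{cor:iff}).
\item Frustrated cycles and SAC do not have this property, even on a planar graph with generic weights (Theorem~\ref{th:sac}). If ties are allowed, then no fixed level of local consistency has it on planar graphs (Theorem~\ref{th:ties}).
\end{enumerate}
The second statement makes no assumption on the triplets added earlier, or on the quality of the current dual solution. It therefore excludes both ways in which a dual method can get stuck: a relaxation that is too weak, and a suboptimal fixed point of message passing. Rational weights can be made generic by an explicit perturbation.

\myparagraph{Other related work}
Problem~\eqref{eq:f} is known to be solvable in polynomial time on graphs without a $K_5$ minor~\cite{Barahona83}. What is new here is that local propagation suffices, with no embedding, graph decomposition, matching routine or primal solution. When a primal solution is available, violated cycle inequalities can be found by shortest paths~\cite{BM86,SJ07}.

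For the untightened relaxation, arc consistency implies dual optimality in binary pairwise models~\cite{KW05}, and it solves submodular problems~\cite{Cooper10}. Dlask, Werner and de Givry~\cite{DWG23} use stronger consistencies to raise the bound, by transformations that may lower the objective. Closest in spirit is the cutting plane algorithm for perfect matchings of Chandrasekaran, V\'egh and Vempala~\cite{CVV16}. It also perturbs the costs and finds cuts combinatorially, but it relies on exact primal solutions, specially chosen dual solutions, and the removal of old cuts.

Our proofs borrow several ideas. The inference rule of TC is a form of Menger's rule for metric betweenness~\cite{Menger28}, and its weighted version resembles Max-SAT resolution~\cite{BLM07}. Splitting along a tight constraint and then counting is familiar from proofs of the matching polytope theorem~\cite{Schrijver83}. Theorem~\ref{th:ties} is based on a mutilated chessboard~\cite{DR01,Alekhnovich04}, which we analyze with height functions~\cite{Thurston90}.

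\section{Background}\label{sec:background}

\subsection{LP relaxation}
A relaxation is specified by a family $\calF$ of {\em factors}. These are non-empty subsets of $V$ of size at most three. We require that $\calF$ contains $E$ and is closed under taking non-empty subsets, so adding a triplet may add pairs that are not edges of $G$. The primal LP has a probability distribution on $\{-1,1\}^\alpha$ for each $\alpha\in\calF$. These distributions must have consistent marginals, and the objective is the expected cost of the edges.

\myparagraph{Reparameterizations and the dual problem}
A {\em reparameterization} is a family of functions $\theta_\alpha$, $\alpha\in\calF$, such that $f(x)=\sum_\alpha\theta_\alpha(x_\alpha)$ for all $x$. It gives the lower bound
\[
\Phi(\theta)=\sum_{\alpha\in\calF}\min_t\theta_\alpha(t)\;\le\;\min_x f(x).
\]
This agrees with the usual definition by messages, up to constants that sum to zero, because messages can move each monomial $\prod_{v\in\beta}x_v$ to the factor $\beta$. The dual LP maximizes $\Phi$, and we call its maximizers {\em optimal for $\calF$}.

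\subsection{Frustrated cycles and Singleton Arc Consistency}
Write $\tilde\theta_\alpha=\theta_\alpha-\min\theta_\alpha$ and fix a tolerance $\varepsilon\ge0$. A tuple $t$ of factor $\alpha$ is {\em active} if $\tilde\theta_\alpha(t)\le\varepsilon$. The instance $CSP_\varepsilon(\theta)$ asks for a labeling that is active on all factors. Its restriction to nodes and pairs is denoted $CSP^{\le2}_\varepsilon(\theta)$.

Say that a pair of nodes is forced to be equal, or unequal, if all its active tuples are of that kind. A {\em frustrated cycle} is a cycle of forced pairs, an odd number of which are forced to be unequal. A {\em SAC test} fixes an active label of one node in $CSP^{\le2}_\varepsilon(\theta)$ and runs arc consistency. It fails if some node loses all its labels.

If $\theta$ is optimal for $\calF$, then every tuple with positive probability in an optimal primal solution is active. By strict complementarity, for some optimal $\theta$ these are the only active tuples at $\varepsilon=0$.

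\section{TC tightening theory}\label{sec:theory}
All proofs are in the appendix.

A {\em literal} is a signed node $\pm v$, with value $x(\pm v)=\pm x_v$. A {\em clause} $\cl{a,b,c}$ states that the values of the literals $a,b,c$ are not all equal. The order of the literals is irrelevant, they may repeat, and we identify $\cl{a,b,c}$ with $\cl{-a,-b,-c}$. The clauses $\cl{a,-a,c}$ are {\em trivial}. A clause $\cl{a,a,a}$ is a {\em contradiction}.

To a tuple $t$ of a factor $\alpha$ we associate the clause on the literals $t_v v$, $v\in\alpha$, with repetitions if $|\alpha|<3$. It forbids exactly $t$ and $-t$. Forbidding both is natural since $f(x)=f(-x)$.

\begin{definition}
Let $\calC_\varepsilon(\theta)$ be the smallest set of clauses that contains the trivial clauses and the clauses of all inactive tuples, and is closed under the rule
\begin{equation}\label{eq:rule}
\cl{r,a,b},\;\cl{r,-b,c}\quad\Longrightarrow\quad\cl{r,a,c}.
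\end{equation}
We say that $\theta$ {\em passes} $TC_\varepsilon$ if $\calC_\varepsilon(\theta)$ contains no contradiction.
\end{definition}

Once the value of the root $r$ is fixed, the clauses containing $r$ become implications between two literals, and rule~\eqref{eq:rule} propagates them as a SAC test would. The difference is that the conclusion is stored on a triplet, where the other two nodes can use it as roots. There are $O(n^3)$ clauses and $O(n^4)$ instances of the rule, so the closure can be computed in $O(n^4)$ time.

Our first result is the counterpart of the strict tightening theorem in~\cite{LAK26}.

\begin{theorem}\label{th:gain}
Suppose that a contradiction in $\calC_\varepsilon(\theta)$ is derived by $K$ applications of~\eqref{eq:rule}. For each application, add to $\calF$ all non-empty sets of at most three of the nodes it involves. The new relaxation has a reparameterization $\thetabar$ with
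$\Phi(\thetabar)>\Phi(\theta)+3^{-K}\varepsilon/2$.
\end{theorem}

We now turn to the case in which the test passes.

\begin{definition}
A vector $w\in\mathbb R^E$ is {\em generic} if it lies in no proper subspace of $\mathbb R^E$ spanned by vectors from $\{-1,0,1\}^E$.
\end{definition}

There are finitely many such subspaces, so weights drawn from a density are generic with probability one.

\begin{theorem}\label{th:main}
Suppose that $G$ has no $K_5$ minor and $w$ is generic. There is $\varepsilon_0=\varepsilon_0(G,w)>0$ such that the following holds for every $\varepsilon\in[0,\varepsilon_0)$, every family $\calF$ and every reparameterization $\theta$. If $\theta$ passes $TC_\varepsilon$, then the two-node clauses of $\calC_\varepsilon(\theta)$ determine a labeling $x$ up to a global sign. This labeling solves $CSP_\varepsilon(\theta)$ and minimizes $f$. In particular, if $\theta$ passes $TC_0$ then $\Phi(\theta)=\min f$.
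\end{theorem}

The proof has two parts. The closure fixes the relative sign across some edges, and it marks some cycles of $G$ as {\em tight}. We first show that $w$ lies in the span of signed incidence vectors of these edges and cycles. This holds on any graph, however the added triplets overlap. We then show that, in the absence of a $K_5$ minor, these vectors cannot span $\mathbb R^E$ unless the sign across every edge is fixed.

The condition on the graph cannot be weakened.

\begin{corollary}\label{cor:iff}
A connected graph $G$ has no $K_5$ minor if and only if, for all generic $w$ and all $\calF$, every reparameterization that passes $TC_0$ satisfies $\Phi(\theta)=\min f$.
\end{corollary}

\section{TC tightening algorithm}
The two theorems lead to the following procedure.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
let $\calF$ consist of the nodes and edges of $G$, and let $\theta$ be given by~\eqref{eq:f}\;
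replace $\theta$ by any reparameterization whose bound is at least as large\;
compute $\calC_\varepsilon(\theta)$; if it contains no contradiction then stop\;
take a derivation of a contradiction in which no clause is derived twice, update $\calF$ and $\theta$ as in Theorem~\ref{th:gain}, and go to line 2\;
\caption{{\sc TC-Tightening}.}\label{alg}
\end{algorithm}
\medskip

Line 2 may run message passing, call an LP solver, or do nothing.

\begin{corollary}\label{cor:alg}
Suppose that $G$ has no $K_5$ minor and $w$ is generic. \\
{\rm(a)} If $0<\varepsilon<\varepsilon_0$, then Algorithm~\ref{alg} stops after finitely many stages, whatever is done in line 2. \\
{\rm(b)} If $\varepsilon=0$ and line 2 returns an optimal reparameterization, then it stops after $O(n^3)$ stages, with $\Phi(\theta)=\min f$. \\
In both cases the final closure determines a minimizer of $f$.
\end{corollary}

\myparagraph{Breaking ties}
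Let $w$ be rational, and scale it to be integral. Number the edges $1,\ldots,m$ and put $w'_i=w_i+\eta^i$, where $\eta=1/(3\,m!)$. This raises every value of $f$ by between $0$ and $1/2$, so each minimizer for $w'$ is a minimizer for $w$.

The vector $w'$ is generic. Indeed, by Cramer's rule every proper subspace spanned by $\{-1,0,1\}$-vectors is orthogonal to a non-zero integer vector $z$ with $\|z\|_\infty\le m!$. The sum $\sum_i z_i\eta^i$ has absolute value at most $1/2$, and it is non-zero because its first non-zero term exceeds the rest. Hence $z\cdot w'\ne0$. The weights $w'$ have polynomial bit length. With a polynomial-time LP solver, part (b) thus solves every rational instance without a $K_5$ minor in polynomial time.

\section{Frustrated cycles, SAC and higher consistency}\label{sec:limits}
TC detects every conflict that the earlier tests detect.

\begin{proposition}\label{prop:dom}
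If $\theta$ passes $TC_\varepsilon$, then $CSP_\varepsilon^{\le2}(\theta)$ has no frustrated cycle and no failing SAC test.
\end{proposition}

The earlier tests cannot replace TC in Theorem~\ref{th:main}. The implementations in~\cite{SCL12,LAK26} prefer short conflicts, and we model this by the following {\em shortest-first run}. It starts without triplets. At each stage it takes a strictly complementary optimal $\theta$ and adds a triangulation of a shortest frustrated cycle of $CSP_0(\theta)$.

\begin{theorem}\label{th:sac}
There is a planar graph with seven nodes, and a non-empty open set of weights, for which the shortest-first run ends with a relaxation whose value is less than $\min f$. For every optimal $\theta$ of this relaxation and every $\varepsilon\ge0$, there is no frustrated cycle and no SAC test fails.
\end{theorem}

One might hope to avoid the perturbation by making the test stronger still. Call a CSP {\em $k$-stable} if there is a family $\calH$ of partial labelings, each defined on at most $k$ nodes, with the following properties:
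\begin{itemize}
\item each member satisfies all constraints inside its domain;
\item $\calH$ is closed under restrictions, and each member defined on fewer than $k$ nodes extends within $\calH$ to any further node;
\item every allowed tuple of every constraint belongs to $\calH$.
\end{itemize}
Enforcing strong $k$-consistency on such a CSP removes no tuple from any of its constraints.

\begin{theorem}\label{th:ties}
For every $k\ge4$ there are a planar graph of maximum degree six with weights $\pm1$, a family $\calF$ whose triplets are edge-disjoint frustrated triangles, and a reparameterization $\theta$ optimal for $\calF$, such that $CSP_0(\theta)$ is $k$-stable, $\theta$ passes $TC_0$, and $\Phi(\theta)\le\min f-2$.
\end{theorem}

On planar graphs, then, reasoning about four nodes at a time suffices for generic weights, while no bounded number of nodes suffices for all weights.

\myparagraph{Discussion of results}
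Our results concern completeness, and we have not evaluated the algorithm experimentally. The test is more expensive than depth-limited SAC. We prove no polynomial bound on the number of stages in Corollary~\ref{cor:alg}(a). We also leave open whether Theorem~\ref{th:main} extends to all sign patterns for which the triplet relaxation is always exact, namely those without an odd $K_5$ minor~\cite{Guenin01}, and whether it has an analogue for more than two labels.

\appendix

\section{Proof of Theorem~\ref{th:gain}}
For a clause $\kappa=\cl{a,b,c}$ let
\[
p_\kappa(x)=\tfrac14\bigl(1+x(a)x(b)+x(b)x(c)+x(c)x(a)\bigr).
\]
This is $1$ if $x$ violates $\kappa$, and $0$ otherwise. Expanding both sides gives the identity
\begin{equation}\label{eq:flip}
p_{\cl{r,a,b}}+p_{\cl{r,-b,c}}=p_{\cl{r,a,c}}+p_{\cl{b,a,-c}},
\end{equation}
which also holds when some of the nodes coincide. Average the equation $f(x)=\Phi(\theta)+\sum_\alpha\tilde\theta_\alpha(x_\alpha)$ over $x$ and $-x$. We obtain
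\begin{equation}\label{eq:rep}
f=\Phi(\theta)+\sum_{\alpha\in\calF}\sum_t\tfrac12\tilde\theta_\alpha(t)\,p_{\kappa(\alpha,t)},
\end{equation}
where $\kappa(\alpha,t)$ is the clause of the tuple $t$.

We regard~\eqref{eq:rep} as an assignment of non-negative weights to clauses. There is $\gamma>\varepsilon/2$ such that the clause of each inactive tuple has weight at least $\gamma$. We may also add weight $\gamma$ to each trivial clause, since its function is zero.

At step $i$ of the derivation, use~\eqref{eq:flip} to remove weight $3^{-i}\gamma$ from each of the two premises and add it to each of the two clauses on the right. A clause loses at most $2\cdot3^{-i}\gamma$ in this step. By induction, after step $i$ all initial clauses of the closure and all clauses derived so far have weight at least $3^{-i}\gamma$, and no weight is negative.

At the end a contradiction has weight at least $3^{-K}\gamma$, and its function is the constant $1$. Assign each non-zero term to the factor formed by its nodes, and assign the constant $\Phi(\theta)$ to any node. The resulting reparameterization has $\Phi(\thetabar)\ge\Phi(\theta)+3^{-K}\gamma$. \qed

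\section{Proof of Theorem~\ref{th:main}}
In Sections~\ref{app:between}--\ref{app:dim} we fix a set $\calC$ of clauses that contains the trivial ones, is closed under~\eqref{eq:rule}, and contains no contradiction. All graphs are simple and have their nodes in $V$.

\subsection{Betweenness}\label{app:between}
Write $[a,b,c]$ if $\cl{a,-b,c}\in\calC$. This clause says that the value changes at most once along $a,b,c$. Write $a\equiv b$ if $[a,b,a]$. A pair of distinct nodes $u,v$ is {\em rigid} if $u\equiv v$ or $u\equiv-v$.

\begin{lemma}\label{lem:between}
{\rm(a)} The statements $[a,a,b]$, $[a,b,b]$ and $[a,b,-a]$ always hold. The statements $[a,b,c]$, $[c,b,a]$, $[-a,-b,-c]$ and $[b,c,-a]$ are equivalent. \\
{\rm(b)} If $[r,a,b]$ and $[r,b,c]$, then $[r,a,c]$ and $[a,b,c]$. \\
{\rm(c)} The relation $\equiv$ is an equivalence that respects negation, and $a\not\equiv-a$. Replacing a literal of a clause in $\calC$ by an equivalent one gives a clause in $\calC$. \\
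{\rm(d)} If three distinct nodes contain no rigid pair, then at most one clause of $\calC$ involves all three.
\end{lemma}
\begin{proof}
(a) The first three statements are trivial clauses. The last four are the same clause.

(b) The premises are $\cl{r,-a,b}$ and $\cl{r,-b,c}=\cl{b,-r,-c}$. Rule~\eqref{eq:rule} with root $r$ gives $\cl{r,-a,c}$. With root $b$ it gives $\cl{b,-a,-c}=\cl{a,-b,c}$.

(c) Reflexivity and compatibility with negation follow from (a), and $a\equiv-a$ would be a contradiction. Let $a\equiv b$. From $[a,b,a]$ and $[a,a,c]$ we get $[a,b,c]$ for every $c$. For $c=-b$ this is equivalent to $[b,a,b]$, which proves symmetry. If $\cl{c,d,b}\in\calC$, then combining it with $\cl{c,-b,a}$ gives $\cl{c,d,a}$. This proves the replacement property, of which transitivity is a special case.

(d) Two different such clauses can be written as $\cl{a,b,c}$ and $\cl{a,-c,b}$. They give $\cl{a,b,b}$, that is, $b\equiv-a$.
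\end{proof}

A sequence of literals $a_0,\ldots,a_\ell$ is a {\em geodesic} if $[a_i,a_j,a_k]$ whenever $i\le j\le k$. By Lemma~\ref{lem:between}(b) it suffices to check $[a_0,a_i,a_{i+1}]$ for all $i$. Subsequences, reversals and negations of geodesics are geodesics.

\begin{lemma}\label{lem:geo}
{\rm(a)} If the ends of a geodesic are equivalent, then all its terms are equivalent. \\
{\rm(b)} A geodesic from $a$ to $b$ followed by a geodesic from $b$ to $-a$ is a geodesic.
\end{lemma}
\begin{proof}
(a) From $[a_0,a_i,a_\ell]$ and $[a_0,a_\ell,a_0]$ we get $[a_0,a_i,a_0]$. (b) Consecutive terms $c,c'$ of the second geodesic satisfy $[c,c',-a]$, which is equivalent to $[a,c,c']$.
\end{proof}

A {\em tight walk} in a graph $H$ is a geodesic $a_0,\ldots,a_\ell$ with $a_\ell=-a_0$ in which consecutive literals lie on equal or adjacent nodes of $H$. It is a {\em tight cycle} if $\ell\ge3$ and $a_0,\ldots,a_{\ell-1}$ lie on distinct nodes. We then also call the underlying cycle of $H$ tight. By Lemma~\ref{lem:geo}(b), a tight walk can be rotated to $a_i,\ldots,a_\ell,-a_1,\ldots,-a_i$.

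\subsection{From triplets to cycles}
We work with vectors indexed by pairs of nodes, and denote the unit vectors by $e_{uv}$. For literals $a=\sigma u$ and $b=\tau v$, put $e(a,b)=\sigma\tau e_{uv}$ if $u\ne v$, and $e(a,b)=0$ if $u=v$. For a sequence $W=(a_0,\ldots,a_\ell)$ put
\[
\chi(W)=\sum_{i<\ell}e(a_i,a_{i+1}).
\]
The vector of a tight walk is unchanged by rotation, reversal and negation. The {\em generators} of $H$ are the vectors $\chi(C)$ of its tight cycles, together with the vectors $e(a,b)$ for equivalent literals $a\equiv b$ on adjacent nodes. We call the latter {\em rigid generators}. All generators have entries in $\{-1,0,1\}$. Let $\calK(H)$ be the cone they generate.

\begin{lemma}\label{lem:walk}
If $W$ is a tight walk in $H$, then $\chi(W)\in\calK(H)$.
\end{lemma}
\begin{proof}
Suppose that two of $a_0,\ldots,a_{\ell-1}$ lie on the same node. After a rotation, $a_j=a_0$ or $a_j=a_\ell$ for some $0<j<\ell$. By Lemma~\ref{lem:geo}(a), the part of $W$ between the two equal literals contributes a sum of rigid generators. Deleting it leaves a shorter tight walk. We may therefore assume that the nodes are distinct. Then $W$ is a tight cycle, or else $\ell\le2$ and $\chi(W)=0$.
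\end{proof}

\begin{lemma}\label{lem:eliminate}
Let $K_V$ be the complete graph on $V$. Every vector of $\calK(K_V)$ that is supported on $E$ belongs to $\calK(G)$.
\end{lemma}
\begin{proof}
We remove the pairs outside $E$ one at a time. It suffices to show that a vector of $\calK(H)$ whose $uv$-coordinate is zero belongs to $\calK(H-uv)$. Such a vector is a non-negative combination of generators that avoid $uv$ and of sums of two generators with opposite non-zero $uv$-coordinates. Consider such a sum. The two generators cannot both be rigid, since $u\equiv v$ and $u\equiv-v$ would give $v\equiv-v$.

Suppose that one is rigid and the other is a tight cycle. Rotate the cycle so that its first step $a_0,a_1$ uses $uv$. Then $a_1\equiv-a_0=a_\ell$. By Lemma~\ref{lem:geo}(a), the sum consists of rigid generators on the remaining edges of the cycle.

Suppose that both are tight cycles. After rotating, reversing and negating them if necessary, the first starts with a step $a,b$ on $uv$, and the second starts with the step $b,-a$. Delete these two steps. What remains of the first is a geodesic from $b$ to $-a$. What remains of the second, once negated, is a geodesic from $a$ to $b$. By Lemma~\ref{lem:geo}(b) they form a tight walk in $H-uv$. Its vector is the given sum, so Lemma~\ref{lem:walk} applies.
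\end{proof}

\subsection{A dimension bound}\label{app:dim}
In this subsection all graphs have {\em no rigid edges}. Let $Z(H)\subseteq\mathbb R^{E(H)}$ be the space of vectors orthogonal to $\chi(C)$ for every tight cycle $C$ of $H$, and let $d(H)=\dim Z(H)$. By Lemma~\ref{lem:walk}, these vectors are also orthogonal to the vectors of all tight walks in $H$.

\begin{lemma}\label{lem:cycle}
Let $C$ be a tight cycle. \\
{\rm(a)} No two nodes of $C$ form a rigid pair. \\
{\rm(b)} Joining two non-consecutive nodes of $C$ splits it into tight cycles $C_1,C_2$ with $\chi(C)=\chi(C_1)+\chi(C_2)$. \\
{\rm(c)} The product of the non-zero entries of $\chi(C)$ is $-1$. If a tight cycle $C'$ shares with $C$ an edge and a further node, then $\chi(C)$ and $\chi(C')$ agree on that edge. In particular, $\chi(C)$ is determined by the underlying cycle.
\end{lemma}
\begin{proof}
(a) After a rotation we would have $a_j\equiv a_0$ or $a_j\equiv a_\ell$ for some $0<j<\ell$. Lemma~\ref{lem:geo}(a) would then give a rigid edge.

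(b) Rotate so that the two nodes carry $a_0$ and $a_j$. Take the subsequences $a_0,\ldots,a_j,a_\ell$ and $a_0,a_j,\ldots,a_\ell$. The two new steps cancel.

(c) The first claim follows from $a_\ell=-a_0$. For the second, let the shared edge be the step $a_0,a_1$, and let the further node carry $a_j$. The clause $\cl{a_0,-a_1,a_j}$ determines $e(a_0,a_1)$. By (a) and Lemma~\ref{lem:between}(d), both cycles give the same clause on these three nodes.
\end{proof}

Suppose that $H=H_1\cup H_2$, and that every vector whose restrictions lie in $Z(H_1)$ and $Z(H_2)$ belongs to $Z(H)$. Both of these spaces restrict into $Z(H_1\cap H_2)$. Counting dimensions gives
\begin{equation}\label{eq:glue}
d(H)\ge d(H_1)+d(H_2)-d(H_1\cap H_2).
\end{equation}
The next two lemmas describe situations in which this bound applies.

\begin{lemma}\label{lem:gluecycle}
If $H=H_1\cup H_2$ and the graph $H_1\cap H_2$ is a tight cycle $C$, then~\eqref{eq:glue} holds.
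\end{lemma}
\begin{proof}
Let $z$ restrict to elements of $Z(H_1)$ and $Z(H_2)$. Arrange the $2\ell$ literals on the nodes of $C$ in the circular order $a_0,\ldots,a_{\ell-1},-a_0,\ldots,-a_{\ell-1}$. For literals $a,b$ on distinct nodes of $C$, the shorter arc $A(a,b)$ of this circle is a geodesic. Put $\delta(a,b)=z\cdot\chi(A(a,b))$. Since $z\cdot\chi(C)=0$, we have
\begin{equation}\label{eq:anti}
\delta(b,-a)=-\delta(a,b).
\end{equation}
Three distinct nodes of $C$ carry only the clause given by $C$ itself, by Lemmas~\ref{lem:cycle}(a) and~\ref{lem:between}(d). So if $[a,b,c]$ holds for literals on these three nodes, then $b$ lies on $A(a,c)$, and
\begin{equation}\label{eq:add}
\delta(a,b)+\delta(b,c)=\delta(a,c).
\end{equation}

Let $C'$ be a tight cycle of $H$. If it has at most one node on $C$, then it lies in $H_1$ or $H_2$, and $z\cdot\chi(C')=0$. Otherwise rotate it to start on $C$, and let $b_0,\ldots,b_s=-b_0$ be its literals on nodes of $C$. The part $P_j$ of $C'$ from $b_j$ to $b_{j+1}$ lies in a single $H_i$. Following $P_j$ by $A(b_{j+1},-b_j)$ gives a tight walk in that $H_i$. By~\eqref{eq:anti} it follows that $z\cdot\chi(P_j)=\delta(b_j,b_{j+1})$. Summing over $j$ and using~\eqref{eq:add} and~\eqref{eq:anti}, we get
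\[
z\cdot\chi(C')=\delta(b_0,b_{s-1})+\delta(b_{s-1},-b_0)=0. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gluesep}
Let $V(H)=V_1\cup V_2$ and $X=V_1\cap V_2$, with no edge between $V_1\setminus X$ and $V_2\setminus X$. As long as two non-adjacent nodes of $X$ lie on a common tight cycle, join them by an edge. Let $H_1,H_2$ be the subgraphs of the resulting graph induced by $V_1,V_2$. Then $H_1,H_2$ have no rigid edges, and~\eqref{eq:glue} holds.
\end{lemma}
\begin{proof}
An added edge is not rigid, by Lemma~\ref{lem:cycle}(a). It lies on a tight cycle by Lemma~\ref{lem:cycle}(b), so its coordinate in the new space $Z$ is determined by the old coordinates. Hence adding it does not increase $d$.

In the resulting graph, a tight cycle that meets both $V_1\setminus X$ and $V_2\setminus X$ contains two non-consecutive nodes of $X$, and so it has a chord. Thus every chordless tight cycle lies in $H_1$ or $H_2$. By Lemma~\ref{lem:cycle}(b), the vectors of these cycles span the vectors of all tight cycles.
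\end{proof}

We use Wagner's theorem~\cite{Wagner37} in the following form; see also~\cite{KM92}. {\em A $3$-connected graph without a $K_5$ minor is planar, or is isomorphic to $V_8$, or has three nodes whose removal leaves at least three components.} Here $V_8$ has node set $\mathbb Z_8$ and edges $\{i,i+1\}$ and $\{i,i+4\}$. We also use the standard fact that gluing graphs without a $K_5$ minor along a common clique creates no $K_5$ minor.

\begin{proposition}\label{prop:dim}
Let $H$ have no rigid edges and no $K_5$ minor. If a subgraph $B$ of $H$ is a tight cycle or has at most three nodes, then $d(H)\ge d(B)$. In particular, $d(H)\ge1$ if $H$ has an edge.
\end{proposition}
\begin{proof}
Note that $d(B)=|B|-1$ for a tight cycle of length $|B|$. In all other cases $d(B)$ is the number of edges of $B$.

We use induction on the number of nodes of $H$, and then on the number of edges. For a given $H$ it suffices to treat the cases where $B$ is a tight cycle or a triangle. Indeed, any other $B$ has at most two edges. If $H$ has a tight cycle then the first case gives $d(H)\ge2$, and if it has none then $d(H)=|E(H)|$. We may also assume that $H$ has at least four nodes.

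In every use of~\eqref{eq:glue} below, the graph $H_1\cap H_2$ is a tight cycle or has at most three nodes, and the induction hypothesis applies to $H_1$ and $H_2$. Hence $d(H_2)\ge d(H_1\cap H_2)$, and
\begin{equation}\label{eq:side}
d(H)\ge d(H_1)\ge d(B)\qquad\text{whenever } B\subseteq H_1 .
\end{equation}

{\em Case 1: $H$ is not $3$-connected.} Let $X$ be a smallest separating set, so that $|X|\le2$. If $|X|=2$ then $H$ is $2$-connected. Each side together with an edge on $X$ is then a minor of $H$, and so it has no $K_5$ minor. Apply Lemma~\ref{lem:gluesep}. If $B$ lies in one side, use~\eqref{eq:side}. Otherwise $|X|=2$ and $B$ is a tight cycle. The edge on $X$ splits it into tight cycles $B_1\subseteq H_1$ and $B_2\subseteq H_2$, and
\[
d(H)\ge(|B_1|-1)+(|B_2|-1)-1=|B|-1 .
\]

From now on $H$ is $3$-connected.

{\em Case 2: $H=H_1\cup H_2$ for proper subgraphs with $H_1\cap H_2=B$.} If $B$ is tight, apply Lemma~\ref{lem:gluecycle}. If not, then $B$ is a separating triangle, and we apply Lemma~\ref{lem:gluesep}. In both cases~\eqref{eq:side} gives the claim.

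Suppose that Case 2 does not apply. Since all degrees are at least three, $B$ then has no chord, and $H-V(B)$ is non-empty and connected. Wagner's theorem leaves three cases.

{\em Case 3: $H$ is planar.} Fix an embedding. The cycle $B$ bounds a face. If some tight cycle does not bound a face, apply Lemma~\ref{lem:gluecycle} to its two sides. One of them contains $B$, so~\eqref{eq:side} applies.

Otherwise every tight cycle bounds a face. Let $H$ have $n'$ nodes and $m'$ edges. It has $m'-n'+2$ faces, and by Lemma~\ref{lem:cycle}(c) each contributes at most one equation. If $B$ is tight, then $d(H)\ge n'-2\ge|B|-1$, because $B$ misses a node. If $B$ is a triangle that is not tight, then its face contributes no equation, and $d(H)\ge n'-1\ge3$.

{\em Case 4: $H-X$ has at least three components for some $X$ with $|X|=3$.} Each component is adjacent to all nodes of $X$. Contracting two components into two different nodes of $X$ creates a triangle on $X$. So each component, together with $X$ and this triangle, is a minor of $H$. It follows that making $X$ a clique creates no $K_5$ minor.

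The cycle $B$ meets at most two components. Otherwise it would contain $X$, and the connected graph $H-V(B)$ would lie in a single component. A node of $B$ in another component would then have degree two. So we can apply Lemma~\ref{lem:gluesep} with $V_2\setminus X$ equal to a component that $B$ misses, and conclude by~\eqref{eq:side}.

{\em Case 5: $H=V_8$.} This graph has twelve chordless cycles. They are the eight $5$-cycles $C_i=(i,i+1,\ldots,i+4)$ and the four $4$-cycles $Q_i=Q_{i+4}=(i,i+1,i+5,i+4)$.

For each $i\in\mathbb Z_8$, the cycles $C_i,C_{i+1},Q_i$ are the pairwise unions of three paths from $i+1$ to $i+4$, each of length at least two. Suppose that all three cycles are tight. By Lemma~\ref{lem:cycle}(c), every edge has the same sign in the two cycles that contain it. The product of all signs in the three cycles is then $1$, whereas the same lemma says that it is $(-1)^3$.

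So each of these eight triples contains a cycle that is not tight. Each cycle occurs in two triples, and hence at most eight of the twelve cycles are tight. By Lemma~\ref{lem:cycle}(b), $d(H)\ge12-8=4$. Since $B$ is chordless, $d(B)\le4$.
\end{proof}

\subsection{Conclusion of the proof}
For a clause $\kappa=\cl{a,b,c}$ put
\[
\chi_\kappa=\chi(a,-b,c,-a)=-e(a,b)-e(b,c)-e(c,a).
\]
Extend $w$ by zeros to all pairs of nodes. Comparing the coefficients of the monomials $x_ux_v$ in~\eqref{eq:rep} gives
\begin{equation}\label{eq:w}
w=\tfrac14\sum_{\alpha\in\calF}\sum_t\tilde\theta_\alpha(t)\,\chi_{\kappa(\alpha,t)} .
\end{equation}

Suppose that $\theta$ passes $TC_\varepsilon$, and take $\calC=\calC_\varepsilon(\theta)$. If $\kappa\in\calC$, then $a,-b,c,-a$ is a tight walk in $K_V$, so $\chi_\kappa\in\calK(K_V)$ by Lemma~\ref{lem:walk}. The active tuples contribute to~\eqref{eq:w} a vector of $\ell_1$-norm at most $6n^3\varepsilon$. Hence $w$ is within this distance of $\calK(K_V)$.

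There are finitely many possible sets $\calC$, and each gives a closed cone $\calK(K_V)$. Choose $\varepsilon_0>0$ so that $6n^3\varepsilon_0$ is less than the distance from $w$ to each of these cones that does not contain $w$. Also require that $n^3\varepsilon_0$ is less than every positive difference between two values of $f$. For $\varepsilon<\varepsilon_0$ we get $w\in\calK(K_V)$, and then $w\in\calK(G)$ by Lemma~\ref{lem:eliminate}. Since $w$ is generic, the generators of $G$ span $\mathbb R^E$.

Choose a representative in each connected component of the graph on $V$ formed by the rigid edges of $G$. Every literal $a$ is equivalent to a unique literal $\bar a$ on the representative of its component. Let $H$ be the simple graph on the representatives obtained from $G$ by contracting these components. It has no $K_5$ minor, and by Lemma~\ref{lem:between}(c) it has no rigid edges.

Suppose that $H$ has an edge. Proposition~\ref{prop:dim} gives a non-zero $z'\in Z(H)$. Define $z\in\mathbb R^E$ by $z\cdot e(a,b)=z'\cdot e(\bar a,\bar b)$ for literals $a,b$ on adjacent nodes of $G$. This vector is non-zero, and it vanishes on the rigid edges. The map $a\mapsto\bar a$ takes tight cycles of $G$ to tight walks in $H$, again by Lemma~\ref{lem:between}(c). So $z$ is orthogonal to all generators of $G$, which is impossible.

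Since $G$ is connected, $H$ therefore consists of a single node $r$. Define $x(a)=1$ if $a\equiv r$, and $x(a)=-1$ if $a\equiv-r$. A clause of $\calC$ violated by $x$ would give $\cl{r,r,r}\in\calC$ by replacement. Thus $x$ satisfies $\calC$ and solves $CSP_\varepsilon(\theta)$. Finally,
\[
\min f\le f(x)\le\Phi(\theta)+\varepsilon|\calF|\le\min f+n^3\varepsilon .
\]
By the choice of $\varepsilon_0$, the labeling $x$ is a minimizer. If $\varepsilon=0$, then $\Phi(\theta)=\min f$. \qed

\section{Proofs of the corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:iff}]
One direction is Theorem~\ref{th:main}. For the other, let $G$ have a $K_5$ minor. As $G$ is connected, we may assume that the five branch sets partition $V$. Give weight $11$ to the edges inside branch sets, weight $-1$ to one edge between each two branch sets, and weight $0$ to all other edges. Then $\min f=-6$.

Define a primal solution on all sets of at most three nodes as follows. Nodes in one branch set have equal labels. The labels of any three branch sets are uniform over the six non-constant triples. Two different branch sets then disagree with probability $2/3$, so this solution has value $-20/3$. Its value remains below $\min f$ after a small generic perturbation of the weights.

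Let $\theta$ be optimal for the family of all sets of at most three nodes. Then $\Phi(\theta)<\min f$. Since no factor can be added, Theorem~\ref{th:gain} shows that $\theta$ passes $TC_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
(a) A derivation without repetitions has $K\le(2n)^3$ steps. So each stage raises the bound by at least a fixed positive amount, and the bound never exceeds $\min f$. (b) An optimal reparameterization can be improved only if $\calF$ grows, and $|\calF|\le n^3$. In both cases Theorem~\ref{th:main} applies at termination.
\end{proof}

\section{Proofs from Section~\ref{sec:limits}}
\begin{proof}[Proof of Proposition~\ref{prop:dom}]
By Lemma~\ref{lem:between}(c), some labeling $x$ gives equal values to equivalent literals. No label is inactive, since its clause would be a contradiction. The clause of an inactive pair is an equivalence of two literals, so $x$ and $-x$ satisfy it. Hence both labelings solve $CSP_\varepsilon^{\le2}(\theta)$, and together they use every label.
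\end{proof}

In the remaining proofs we shift $f$ by a constant and write $f=\sum_e|w_e|\,y_e$. Here $y_e=1$ if edge $e$ is {\em violated}, meaning that its ends differ and $w_e>0$, or that they agree and $w_e<0$. Otherwise $y_e=0$. In a primal solution, $y_e$ denotes the probability of violation.

\begin{proof}[Proof of Theorem~\ref{th:sac}]
The nodes are $u,v,r,p_1,p_2,q_1,q_2$. The six edges of the path
\[
v,\;p_2,\;p_1,\;r,\;q_1,\;q_2,\;u
\]
have a large positive weight $M$. The seven remaining edges have weights
\[
w_{ur}=-10,\qquad w_{vr}=-20,\qquad w_{uv}=-40,\qquad w_{up_1}=w_{up_2}=w_{vq_1}=w_{vq_2}=-1 .
\]
The graph is planar: draw $p_1,p_2$ inside the triangle $uvr$, and $q_1,q_2$ outside it. There are finitely many relaxations, each with finitely many vertices. So for large $M$, no optimal primal solution of any relaxation violates a path edge. Also $\min f=74$, attained by the constant labelings.

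The triplet $uvr$ implies $y_{uv}+y_{ur}+y_{vr}\ge1$. Each of the other six triangles contains one path edge, and its triplet forces $y$ to be equal on its two negative edges. Initially $y=0$, and $uvr$ is the only frustrated triangle. The run proceeds as follows.
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
triplet added & non-zero entries of the optimal $y$ & bound\\ \hline
$uvr$ & $1$ on $ur$ & $10$\\
$urp_1$ & $1$ on $ur,\,up_1$ & $11$\\
$up_1p_2$ & $1$ on $ur,\,up_1,\,up_2$ & $12$\\
$up_2v$ & $1$ on $vr$ & $20$\\
$vrq_1$ & $1$ on $vr,\,vq_1$ & $21$\\
$vq_1q_2$ & $1$ on $vr,\,vq_1,\,vq_2$ & $22$\\
$vq_2u$ & $1/3$ on all seven negative edges & $74/3$\\ \hline
\end{tabular}
\end{center}
To verify a row, group the negative edges by the equalities present. The cheapest way to meet the inequality is to use the group with the smallest total cost per edge of $uvr$ that it contains. This group is unique in every row. For example, in rows four to six its competitor has ratio $52/2=26$. The resulting vector is feasible for the relaxation. In each of the first six rows, the only frustrated triangle is the one added next. Since each optimal $y$ is unique, the run is the same for all nearby weights, and the final gap stays positive.

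In the last row, the optimal primal solution that is symmetric under $x\mapsto-x$ gives positive probability to both equal pairs on every edge. So for every optimal $\theta$, both constant labelings solve $CSP_\varepsilon^{\le2}(\theta)$. This excludes frustrated cycles and failing SAC tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ties}]
Put $R=400\cdot102^k$, and let $L$ be sufficiently large in terms of $k$. Obtain $G$ by subdividing each face of an octahedron into $L^2$ triangles in the regular way. All degrees are $4$ or $6$, so the faces can be colored black and white with each edge on one face of each color. Orient the edges clockwise around the black faces. Every face is then a directed triangle.

We use two properties of $G$. First, every triangle is a face. Second, a ball of radius $\rho\le L/10$ lies in a disc, formed by faces, whose nodes are within distance $3\rho$ of the center. Indeed, either the ball is a hexagon of the triangular lattice, or it lies in the ball of radius $2\rho$ around a node of degree four.

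\myparagraph{The instance}
Choose two black faces at distance at least $L$, and call them {\em holes}. Put $b(F)=0$ for the holes and $b(F)=1$ for all other faces $F$. The sum of $b$ is even. Hence there are weights $\pm1$ such that every labeling satisfies $y(F)\equiv b(F)\pmod2$, where $y(F)$ is the sum of $y$ over the edges of $F$.

Add a triplet for each black face other than the holes, and move the costs of its edges into it. This gives a reparameterization with $\Phi(\theta)=4L^2-2$. The instance $CSP_0(\theta)$ requires $y(F)=b(F)$ on all black faces. The uniform distributions on the active tuples of the triplets and of the hole edges define a primal solution of the same value, so $\theta$ is optimal. On the other hand, each of the $4L^2$ white faces contains a violated edge, and so $\min f\ge4L^2$.

A {\em window} $W$ is a lattice hexagon of radius $20$ that is disjoint from the holes. Deleting its interior leaves a triangulated disc $G_W$. A labeling of $G_W$ is {\em $W$-good} if $y(F)=b(F)$ on all faces of this disc. Say that $W$ is {\em far} from a node set $U$ if their distance exceeds $R$. Since $L$ is large, every set of at most $k$ nodes has a far window. Let $\calH$ consist of the restrictions of $W$-good labelings to sets $U$ with $|U|\le k$, over all windows $W$ far from $U$.

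\myparagraph{A fractional solution}
For each window $W$ there is a function $\xi$ on the edges of $G_W$ with $\xi(F)=b(F)$ on all faces, such that $\xi=0$ on the hole edges and $\xi\in[1/21,13/21]$ elsewhere.

To construct it, send one unit of flow from each hole to the window in the dual graph. Use capacity $1/3$ on hole edges and $2/7$ on all other edges. Let $\xi_e$ be $1/3$ minus the flow across $e$ from black to white.

The flow exists by the max-flow min-cut theorem. To see this, let $S$ be a connected set of faces outside the window that contains $j\in\{1,2\}$ holes. Its boundary contains a cycle that separates it from the window. If this cycle has length at least seven, then its capacity is at least $2$. Otherwise one of its sides has diameter at most $18$. That side cannot contain the window, so it contains $S$, and $j=1$. Now either the cycle has length at least four, or it bounds the hole. In both cases its capacity is at least $1$.

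\myparagraph{Heights}
Let $y^0$ be the violation vector of a constant labeling. Choose an integer function $g$ on the edges of $G_W$ with $g\equiv y^0\pmod2$ and $g(F)=b(F)$ on all faces. It can be obtained by making even corrections to $y^0$ along a dual spanning tree rooted at the window.

For a function $h$ on the nodes, write $dh(uv)=h(v)-h(u)$ on the directed edge $uv$. An edge function that sums to zero on every face of a disc has this form. Hence $\xi=g+d\varphi$ for some real function $\varphi$. If $h$ is integral and $g+dh\ge0$, then $g+dh$ is $\{0,1\}$-valued, because its face sums are at most $1$. It is then the violation vector of the labeling $(-1)^h$, and this labeling is $W$-good.

The function $h=\lfloor\varphi+s\rfloor$ has this property for every $s$. If $s$ is uniform in $[0,1)$, then $g+dh$ has mean $\xi$. So each edge of $G_W$ outside the holes is violated by some $W$-good labeling. Good labelings are closed under negation, and it follows that $\calH$ contains every active tuple.

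\myparagraph{Moving the window}
Let $1\le|U|\le k$, let $W$ and $W'$ be far from $U$, and let $x'$ be $W'$-good with violation vector $y'$. We claim that some $W$-good labeling agrees with $x'$ on $U$. The functions $\xi,g,\varphi$ below refer to $W$.

Partition $U$ into groups of diameter at most $\rho$ whose mutual distances exceed $100\rho$, where $1\le\rho\le102^k$. To find such a partition, start with singletons and $\rho=1$. Whenever two groups are too close, merge them and multiply $\rho$ by $102$.

In each group choose a node $u_0$, and take a disc $D$ as above that contains the ball of radius $101\rho$ around $u_0$. This disc avoids both windows. On $D$ we have $y'=g+dh_D$ for an integral function $h_D$. By adding an integer constant, we can arrange that $(-1)^{h_D}=x'$ on $D$ and $|h_D(u_0)-\varphi(u_0)|\le1$. The function $h_D-\varphi$ changes along an edge by $y'-\xi$, which has absolute value at most $1$. Define $h=h_D$ on the group. Doing this for all groups defines $h$ on $U$, with $|h-\varphi|\le\rho+1$.

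Let $P$ be a simple directed path in $G_W$ from $u\in U$ to $v\in U$. We show that
\begin{equation}\label{eq:lip}
g(P)+h(v)-h(u)\ge0 .
\end{equation}
If $P$ has at most $100\rho$ edges, then $u$ and $v$ lie in one group and $P$ lies in its disc. The left side then equals $y'(P)\ge0$. Otherwise, since there are only six hole edges, the left side is at least
\[
\xi(P)-2(\rho+1)\ge\frac{100\rho-6}{21}-2(\rho+1)\ge0 .
\]
The graph $G_W$ is strongly connected, and every directed cycle $C$ has $g(C)=\xi(C)\ge0$. So the shortest path distances $\mathrm{dist}_g$ are well defined. By~\eqref{eq:lip}, the function
\[
\hat h(v)=\max_{u\in U}\bigl(h(u)-\mathrm{dist}_g(u,v)\bigr)
\]
extends $h$. It is integral and satisfies $g+d\hat h\ge0$. The labeling $(-1)^{\hat h}$ proves the claim.

\myparagraph{Stability}
By construction, $\calH$ is closed under restrictions and its members satisfy the constraints inside their domains. To extend a member on $U$ with $|U|<k$ to a node $v$, choose a window far from $U\cup\{v\}$ and apply the claim. If $U$ is empty, take any good labeling for this window. Thus $CSP_0(\theta)$ is $k$-stable.

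Finally, call a clause {\em respected} if it is satisfied by all members of $\calH$ that are defined on its nodes. The initial clauses of $\calC_0(\theta)$ are respected, because $\calH$ is closed under negation. Rule~\eqref{eq:rule} preserves this property, since it is sound and involves at most $4\le k$ nodes. A contradiction is not respected, so $\theta$ passes $TC_0$.
\end{proof}

\end{document}
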